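# EXACT DEVIATION EXPONENTS AND SUP-NORM MINIMAX ERROR IN A NONPARAMETRIC REGRESSION MODEL UNDER $(\alpha,\beta)$-MIXING ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stationary $(\alpha,\beta)$-mixing errors with a bounded moment of order $r>2$. For mixing coefficients $O(k^{-\gamma})$ and bounded long-run variance, we find the exact worst-case exponent of moderate deviations, at the scale $\sqrt{m\log m}$, for sums of $m$ terms with weights of bounded variation. It is an explicit piecewise linear function whose slopes come from a Tunstall tree. For equispaced regression with Hölder smoothness $b\le 1$ and $r>2+1/b$, we obtain the exact minimax constant, in probability, for the sup-norm error on an interior interval. It equals Korostelev's constant for independent Gaussian errors if and only if $\gamma\ge\min(\alpha,\beta)/(2b)$. Under logarithmic mixing the rate itself changes, by a factor $\exp\{(c_*+o(1))\log n/\log\log n\}$, and we compute $c_*$. The least favourable error laws depend on the sample size. All results cover $\rho$-mixing.

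*Mathematics subject classification (2020):* 62G08, 62G20, 60F10.

*Keywords and phrases:* Nonparametric regression model, weighted estimator, $(\alpha,\beta)$-mixing sequence, moderate deviations, minimax constant.

## 1. Introduction

Serial dependence may leave a regression estimator almost unaffected at each fixed point and still increase its largest error along the curve. We measure this effect in the fixed design model

$$Y_i=g(i/n)+\varepsilon_i,\qquad 1\le i\le n, \tag{1.1}$$

where $g$ is an unknown function on $[0,1]$. The usual estimators belong to the class of Georgiev (1985),

$$g_n(x)=\sum_{i=1}^n w_{ni}(x)Y_i. \tag{1.2}$$

Many sufficient conditions for their convergence are known. Liang and Jing (2005) treated negatively associated errors; Samura et al. (2024) proved complete consistency and asymptotic normality at a point for $(\alpha,\beta)$-mixing errors; Matsuoka and Torrent (2026) obtained uniform rates under strong mixing. For independent Gaussian errors there is an exact theory. Korostelev (1993) found the minimax constant in sup norm for Hölder smoothness at most one; Donoho (1994) treated all smoothness levels in white noise; Gaïffas (2005) considered random designs.

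The dependence condition used here is due to Bradley and Bryc (1985). Let $0<\alpha,\beta<1$ and $\alpha+\beta=1$. For $\sigma$-algebras $\mathcal A,\mathcal B$ put

$$\lambda(\mathcal A,\mathcal B)=\sup\frac{|\operatorname{Cov}(X,X')|}{\|X\|_{1/\alpha}\|X'\|_{1/\beta}},$$

the supremum being over nonzero $X\in L_{1/\alpha}(\mathcal A)$ and $X'\in L_{1/\beta}(\mathcal B)$.

**DEFINITION 1.1.** A strictly stationary sequence $\{\varepsilon_i,i\in\mathbb Z\}$ is $(\alpha,\beta)$-mixing if
$$\lambda(k)=\lambda\big(\sigma(\varepsilon_i,i\le0),\sigma(\varepsilon_i,i\ge k)\big)\to0.$$

Reversing time exchanges $\alpha$ and $\beta$, so **we assume $\beta\le\alpha$ throughout**. For $\alpha=1/2$, $\lambda(k)$ is the maximal correlation coefficient $\rho(k)$. In general, interpolation gives

$$\rho(k)\le4\lambda(k)^{1/(2\alpha)}; \tag{1.3}$$

see Lemma 3.3 of Samura et al. (2024) with $p=q=2$. That paper assumes that the right side is summable. Much slower decay suffices for the central limit theorem for partial sums; see Ibragimov (1975), Bradley (1987) and Matsui (2026).

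Uniform errors are governed by deviations of polynomially small probability. Rubin and Sethuraman (1965) proved Gaussian asymptotics for such deviations under independence; Ghosh and Babu (1977) treated $\varphi$-mixing sequences; Wu and Zhao (2008) and Jirak (2026) worked under other weak dependence conditions. We determine the worst-case exponent under $(\alpha,\beta)$-mixing both inside and outside the Gaussian range. We then show that the resulting loss in sup norm is unavoidable for every estimator. To our knowledge, these results are new even for $\rho$-mixing.

Besides Shao's (1995) moment inequality, the proofs use several classical ideas: Bernstein's blocks, splitting at a first passage time as in Hoffmann-Jørgensen (1974), the Banach algebra method of renewal theory, Schur's test, and Korostelev's kernel and random-sign prior. The main steps are a recursion for tail probabilities and a regenerative construction that attains it.

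Section 2 states the results and tabulates the constant. Section 3 contains the proofs.

Below, $C$ is a positive constant that may change between lines. Constants and $o(1)$ terms are uniform over the class of error laws considered. For an integer interval $I$ we write $S(I)=\sum_{i\in I}\varepsilon_i$, and $S_k=S([1,k])$. For vectors, $\|\cdot\|$ is the Euclidean norm. Finally, $a\vee b=\max(a,b)$.

## 2. Main results and numerical analysis

### 2.1. Main results

Fix $r>2$, positive constants $\gamma,B,\sigma$, and $M\ge\sigma\|Z\|_r$, where $Z$ is standard normal.

**ASSUMPTION A0.** The errors are strictly stationary, $E\varepsilon_0=0$ and $\|\varepsilon_0\|_r\le M$.

**ASSUMPTION A1.** $\lambda(k)\le Bk^{-\gamma}$ for all $k\ge1$, and $\limsup_k ES_k^2/k\le\sigma^2$.

**ASSUMPTION A2.** $\lambda(k)\le B(\log(k+1))^{-\gamma}$ for all $k\ge1$.

Let $\mathcal P_1$ be the class of laws satisfying A0 and A1, and $\mathcal P_2$ the class satisfying A0 and A2.

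List the numbers $\alpha^i\beta^j$, $i,j\ge0$, each $\binom{i+j}{i}$ times, in nonincreasing order as $\pi_1=1\ge\pi_2\ge\cdots$. These are the probabilities of all finite binary words for a source with letter probabilities $\alpha,\beta$. The sum $\pi_1+\dots+\pi_k$ is the mean word length of the dictionary of Tunstall (1967) with $k+1$ words.

Let $J=J_\gamma$ be the continuous function on $[0,\infty)$ with $J(0)=0$ whose slopes on the successive intervals of length $\gamma/\beta$ are

$$1,\quad\beta\pi_1,\quad\beta\pi_2,\quad\beta\pi_3,\ \dots \tag{2.1}$$

It is concave, strictly increasing and unbounded. Moreover $J(t)=t$ for $t\le\gamma/\beta$, and $J(t)<t$ afterwards.

**THEOREM 2.1.** *Fix $t,V>0$. Uniformly over weights with*

$$\sum_{i=1}^ma_i^2=m,\qquad\max_i|a_i|+\sum_{i<m}|a_{i+1}-a_i|\le V, \tag{2.2}$$

*we have, as $m\to\infty$,*

$$\sup_{P\in\mathcal P_1}P\Big(\sum_{i=1}^ma_i\varepsilon_i>\sigma\sqrt{2tm\log m}\Big)=m^{-\min\{J(t),\,r/2-1\}+o(1)}.$$

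**REMARK 2.1.** Suppose that the weights in (1.2) occupy $m=n^{s+o(1)}$ consecutive sites, $s>0$, and satisfy (2.2) after normalization. Then

$$\sum_n\sup_{P\in\mathcal P_1}P\Big(|g_n(x)-Eg_n(x)|^2>2t\sigma^2\log m\sum_iw_{ni}^2(x)\Big)$$

converges if $s\min\{J(t),r/2-1\}>1$ and diverges if this quantity is less than one. This is a sharp quantitative form of complete consistency for the stochastic term.

We turn to uniform estimation. For $0<b\le1$ and $L>0$, let $\Sigma$ be the class of functions with $|g(x)-g(y)|\le L|x-y|^b$ on $[0,1]$. Let $\|\cdot\|_{I_0}$ be the sup norm on a fixed nondegenerate compact interval $I_0\subset(0,1)$. Define

$$\mathcal R_n(A)=\inf_{\hat g}\sup_{g\in\Sigma,\,P\in\mathcal P}P(\|\hat g-g\|_{I_0}\ge A),$$

where the infimum is over all estimators and $\mathcal P$ is $\mathcal P_1$ or $\mathcal P_2$.

Given $A>0$, put $h=(A/L)^{1/b}$, $\nu=\lceil nh\rceil$ and $K(y)=\max(1-|y|^b,0)$. Let $g_{n,A}$ be the estimator (1.2) with

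$$w_{ni}(x)=K\Big(\frac{i-\lfloor nx\rfloor}{\nu}\Big)\Big/\sum_{j\in\mathbb Z}K(j/\nu).$$

**THEOREM 2.2.** *Let $\mathcal P=\mathcal P_1$ and $r>2+1/b$. Define $\tau$ by $J(\tau)=1/(2b)$, and put*

$$A_n=L^{1/(2b+1)}\Big(\frac{(b+1)\,\tau\,\sigma^2\log n}{b\,n}\Big)^{b/(2b+1)}.$$

*Then, for every $\eta_0\in(0,1)$,*

$$\mathcal R_n((1-\eta_0)A_n)\to1,\qquad\sup_{g\in\Sigma,\,P\in\mathcal P_1}P\big(\|g_{n,A_n}-g\|_{I_0}\ge(1+\eta_0)A_n\big)\to0.$$

**REMARK 2.2.** Korostelev's constant corresponds to $\tau=1/(2b)$, so it remains valid exactly when $\gamma\ge\beta/(2b)$. Passing to $\rho$-mixing through (1.3) would give only the sufficient condition $\gamma\ge\alpha/(2b)$. Thus, for $\alpha\ne1/2$, the $(\alpha,\beta)$ coefficients carry information that (1.3) loses.

For logarithmic mixing, the answer involves the entropy
$$H=-\alpha\log\alpha-\beta\log\beta.$$

**THEOREM 2.3.** *Let $\mathcal P=\mathcal P_2$ and $r>2+1/b$. Put*

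$$c_*=\frac{bH}{(2b+1)^2\gamma},\qquad A_n(c)=n^{-b/(2b+1)}\exp\Big(\frac{c\log n}{\log\log n}\Big).$$

*If $0<c<c_*$, then $\mathcal R_n(A_n(c))\to1$. If $c>c_*$, then*

$$\sup_{g\in\Sigma,\,P\in\mathcal P_2}P\big(\|g_{n,A_n(c)}-g\|_{I_0}\ge A_n(c)\big)\to0.$$

**REMARK 2.3.** For $\gamma>2\alpha$, Assumption A2 implies Ibragimov's condition $\sum_k\rho(2^k)<\infty$. Even then, the loss in sup norm exceeds every power of $\log n$. All our lower bounds concern the worst case over a class, and the laws used to prove them change with $m$ or $n$.

### 2.2. Numerical values

The constant in Theorem 2.2 is $(2b\tau)^{b/(2b+1)}$ times Korostelev's. The table gives this factor for $b=1$, calculated from (2.1). For $\rho$-mixing, $J(2^k\gamma)=(k+1)\gamma$ for $k\ge1$.

| $(\alpha,\beta)$ | $\gamma=1/4$ | $1/6$ | $1/8$ | $1/10$ | $1/12$ |
|---|---|---|---|---|---|
| $(1/2,1/2)$ | 1 | 1.10 | 1.26 | 1.47 | 1.75 |
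| $(2/3,1/3)$ | 1 | 1 | 1.14 | 1.31 | 1.53 |
| $(3/4,1/4)$ | 1 | 1 | 1 | 1.17 | 1.32 |

## 3. Proofs of the main results

We start from Theorem 1.1 of Shao (1995). For a centered, not necessarily stationary, $\rho$-mixing sequence in $L_p$, $p\ge2$, there is $C=C(p,\rho(\cdot))$ such that any $k$ consecutive terms satisfy

$$E\Big|\sum X_i\Big|^p\le Ck^{p/2}e^{C\sum_{j\le\log_2k}\rho(2^j)}\max\|X_i\|_2^p+Cke^{C\sum_{j\le\log_2k}\rho^{2/p}(2^j)}\max\|X_i\|_p^p.$$

One constant works for all sequences whose coefficients have a common majorant tending to zero, with that majorant in the exponents. Otherwise, concatenating independent stretches that violate the bound for $C=1,2,\dots$ would contradict the theorem.

**LEMMA 3.1.** *Let $X_i=\psi(\varepsilon_i)$ be centered and $p\ge2$. Then*

$$\Big\|\sum_{i\le k}X_i\Big\|_p\le V_p(k)\big(k^{1/2}\|X_0\|_2+k^{1/p}\|X_0\|_p\big). \tag{3.1}$$

*Here $V_p(k)\le C_p$ on $\mathcal P_1$, and $\log V_p(k)\le C_p(\log(k+2))^{1-c_p}$ on $\mathcal P_2$, with $c_p>0$. On $\mathcal P_1$ we also have, for some $c\in(0,1)$,*

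$$ES_k^2\le\sigma^2k+Ck^{1-c}. \tag{3.2}$$

*Proof.* Shao's inequality and (1.3) give (3.1). On $\mathcal P_1$, separate the first $d=\lceil\sqrt k\rceil$ terms of $S_{2k}-S_k$ from the rest. This gives

$$|\operatorname{Cov}(S_k,S_{2k}-S_k)|\le C\big(\sqrt{kd}+k\rho(d)\big)\le Ck^{1-c}.$$

Hence $|ES_{2k}^2/(2k)-ES_k^2/k|\le Ck^{-c}$. Summing along $k,2k,4k,\dots$ proves (3.2). □

Fix $\zeta>0$ and $\delta\in(0,1/2)$ with $(1-\delta)r>2$, and put $q=\lceil m^{1-\delta}\rceil$. For an interval $I$, define

$$\mathcal G(I)=\big\{|S(I')|\le m^\zeta(|I'|\vee q)^{1/2}\text{ for all intervals }I'\subset I\text{ with }|I'|\le m\big\}.$$

**LEMMA 3.2.** *On both classes, $P(\mathcal G(I)^c)\le C|I|q^{-r/2}$ for all $I$ and all large $m$.*

*Proof.* Some $|\varepsilon_i|$, $i\in I$, exceeds $\sqrt q$ with probability at most $M^r|I|q^{-r/2}$. Truncate at $\sqrt q$ and center. The centering changes a sum of at most $m$ terms by at most $mM^rq^{(1-r)/2}\le\sqrt q$.

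By (3.1), the centered truncated sum over $I'$ has $L_p$ norm at most $m^{1/p+o(1)}(|I'|\vee q)^{1/2}$. For fixed $p>(r+1)/\zeta$, its absolute value therefore exceeds $(m^\zeta-1)(|I'|\vee q)^{1/2}$ with probability at most $m^{-r}$. There are at most $m|I|$ intervals $I'$, and $m^{1-r}\le q^{-r/2}$. □

The next identity explains the slopes (2.1).

**LEMMA 3.3.** *For $t\ge\gamma/\beta$,*

$$J(t)=\gamma+\max\{\alpha J(t_1)+\beta J(t_2):t_1,t_2\ge0,\ t_1+t_2=t\}. \tag{3.3}$$

*If $k\gamma/\beta<t\le(k+1)\gamma/\beta$ with $k\ge1$, the maximum is attained with $t_1,t_2\in(0,k\gamma/\beta]$.*

*Proof.* By concavity, the maximum is the piecewise linear function obtained by arranging all linear pieces of $\alpha J$ and $\beta J$ in order of decreasing slope. The slopes of $\alpha J$ are $\alpha$ and the numbers $\beta(\alpha\pi_j)$. Those of $\beta J$ are $\beta$ and the numbers $\beta(\beta\pi_j)$.

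Classifying words by their first letter shows that $1$, the $\alpha\pi_j$ and the $\beta\pi_j$ together form the list $(\pi_j)$. The merged slopes are thus $\alpha,\beta\pi_1,\beta\pi_2,\dots$. Since $\gamma+\alpha\gamma/\beta=\gamma/\beta$, we obtain (3.3). The first merged piece comes from $\alpha J$ and the second from $\beta J$, which gives the last assertion. □

Write $J_u$ for the function with $\gamma$ replaced by $u$, so that $J_u(s)=uJ_1(s/u)$. Extend it by $J_u(s)=s$ for $s<0$.

**LEMMA 3.4.** *Let $Z_1,\dots,Z_N$ satisfy $|Z_j|\le1$ and $Ee^{Z_j}\le1$. Suppose that, for some $u>0$,*
$$\lambda\big(\sigma(Z_i,i\le j),\sigma(Z_i,i>j)\big)\le e^{-u}\quad\text{for all }j.$$
*Then, for every integer $k\ge1$ and $s\le ku/\beta$,*

$$P\Big(\sum_jZ_j\ge s\Big)\le(2N)^{C_k}e^{-J_u(s)},$$

*where $C_k$ depends only on $k$ and $\beta$.*

*Proof.* Let $k=1$ and $D_j=E(e^{Z_j}\mid Z_1,\dots,Z_{j-1})$. By duality, $\|D_j-ED_j\|_{1/\beta}\le e^{1-u}$. Hence

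$$P\big(\max_jD_j>1+1/N\big)\le N(eN)^{1/\beta}e^{-u/\beta}.$$

Outside this event, $\sum Z_j\ge s$ forces the mean-one variable $\prod_je^{Z_j}/D_j$ to be at least $e^{s-1}$. Markov's inequality proves the case $k=1$.

Assume the result for $k$, and let $ku/\beta<s\le(k+1)u/\beta$. Take the maximizing split $s=s_1+s_2$ of Lemma 3.3. Stopping when the partial sums first reach $s_1$ shows that $\{\sum Z_i\ge s\}\subset\bigcup_j(E_j\cap E_j')$, where

$$E_j=\Big\{\sum_{i\le j}Z_i\ge s_1\Big\},\qquad E_j'=\Big\{\sum_{i>j}Z_i\ge s_2-1\Big\}.$$

Put $\Gamma=(2N)^{C_k}$. Since $J_u$ is 1-Lipschitz, induction gives $P(E_j)\le\Gamma e^{-J_u(s_1)}$ and $P(E_j')\le\Gamma e^{1-J_u(s_2)}$. By subadditivity of $J_u$ and (3.3),

$$P(E_j\cap E_j')\le P(E_j)P(E_j')+e^{-u}P(E_j)^\alpha P(E_j')^\beta\le2e\Gamma^2e^{-J_u(s)}.$$

Summing over $j$ completes the induction. □

Under A2 the number of splittings is unbounded, and the factor $(2N)^{C_k}$ is too large. We instead allow only a bounded number of cutting positions at each step.

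**LEMMA 3.5.** *Let $0<p_0<2\gamma/H$ and $p=p_0\log\log m$. Given $\delta$, take $\zeta$ sufficiently small. There is $x_0=x_0(m)\ge1$ with $\log x_0=o(\log m/\log\log m)$ such that, on $\mathcal P_2$ and for large $m$,*

$$P\big(|S(I)|\ge x\sqrt{|I|},\ \mathcal G(I)\big)\le(x_0/x)^p$$

*whenever $x>0$ and $m^{1-\delta/4}\le|I|\le m$.*

*Proof.* Denote this probability by $T(\ell,x)$, where $\ell=|I|$, and put $\Lambda(\ell)=\sup_xx^pT(\ell,x)$. The definition of $\mathcal G$ gives

$$\Lambda(\ell)\le m^{\zeta p},\qquad q\le\ell\le m. \tag{3.4}$$

Choose $\eta>0$ so small that $\beta'=\beta-6\eta>0$ and $-\frac12\log(\alpha^\alpha\beta'^\beta)<\gamma/p_0$. Fix an integer $N\ge8/\eta^2$. For $\ell\ge2Nq$, divide $I$ into $N$ consecutive pieces $I_j$ with lengths between $\ell/(2N)$ and $2\ell/N$.

Suppose that $S(I)\ge x\sqrt\ell$; the other sign is treated in the same way. If some $|S(I_j)|\ge\eta x\sqrt\ell$, then $|S(I_j)|\ge2x\sqrt{|I_j|}$. Otherwise consider the additive function

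$$W(I')=\frac{2S(I')}{x\sqrt\ell}-\frac{|I'|}{\ell}.$$

It satisfies $W(I)\ge1$ and $|W(I_j)|\le3\eta$. By the arithmetic–geometric mean inequality, $W(I')\ge w>0$ implies $S(I')\ge x\sqrt{w|I'|}$.

Let $I^-$ be the first initial union of pieces with $W(I^-)\ge\alpha$. Omit the next piece and call the remainder $I^+$. Then $W(I^+)\ge\beta'$. The intervals $I^\pm$ are nonempty and are separated by at least $q\ge\sqrt m$ sites. Their mixing coefficient is therefore at most $Ce^{-\gamma p/p_0}$. Also, $\mathcal G(I)$ implies $\mathcal G(I')$ for each $I'\subset I$.

Let $\Lambda'$ be the maximum of $\Lambda$ over $[\ell/(2N),\ell]$. Let $v\ge1$ be the bound for $\max_{k\le m}ES_k^2/k$ given by Lemma 3.1. Take a union bound over the piece or the cut, and apply the mixing inequality. In the product term, bound the probability for $I^-$ by Chebyshev's inequality. We get

$$x^pT(\ell,x)\le N\Lambda'\Big[2^{-p}+\frac{v}{\alpha x^2}\beta'^{-p/2}+Ce^{-\gamma p/p_0}(\alpha^\alpha\beta'^\beta)^{-p/2}\Big].$$

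Put $x_0^2=(v/\alpha)2^p\beta'^{-p/2}$, which has the required size. Treating $x\le x_0$ and $x>x_0$ separately gives, for large $m$,

$$\Lambda(\ell)\le x_0^p\vee e^{-cp}\Lambda',$$

where $c>0$ does not depend on $\zeta$. Iterate this $d=\lceil\zeta c^{-1}\log m\rceil$ times. All lengths involved are at least $m^{1-\delta/4}(2N)^{-d}$, which exceeds $2Nq$ if $\zeta$ is small. Now (3.4) gives $\Lambda(\ell)\le x_0^p$. □

For the lower bounds we use stationary regenerative sequences $\{\xi_i\}$, obtained by concatenating independent, identically distributed *cycles* and taking the stationary version. With probability $p_\theta$, a cycle has type $\theta$, chosen from a finite set. The type specifies its length, which is at most $m$, and the law of its entries. Otherwise the cycle is *plain* and consists of one standard normal variable. Put

$$\omega=m\sum_\theta p_\theta.$$

A cycle begins at a given site with probability $U_\infty\ge1/(1+\omega)$. A given site lies in a nonplain cycle with probability at most $\omega$. If $\omega\le1/10$, any prescribed stretch of at most $m$ sites is plain with probability at least $1/2$.

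**LEMMA 3.6.** *Let $\omega\le1/10$. Suppose that*

$$E\big(|XX'|;\ 0\text{ and }1\text{ lie in one cycle}\big)\le\Delta\|X\|_{1/\alpha}\|X'\|_{1/\beta} \tag{3.5}$$

*for all functions $X$ of $(\xi_i)_{i\le0}$ and $X'$ of $(\xi_i)_{i\ge1}$. Then*

$$\lambda(k)\le\Delta\,\mathbf 1_{\{k<m\}}+C\omega^\beta e^{-k/(3m)}.$$

*Proof.* Let $U_j$ be the probability that a cycle begins at $j\ge0$, given that one begins at $0$. Set $U_j=0$ for $j<0$. Then

$$\sum_{j\ge0}U_jz^j=\frac1{(1-z)R(z)},\qquad R(z)=\sum_{j\ge0}P(\text{length}>j)z^j.$$

In the submultiplicative norm $\|\sum c_jz^j\|=\sum|c_j|e^{j/m}$, we have $\|R-1\|\le e\omega$. Hence $\|1/R-1\|\le C\omega$. The $U_j$ are the partial sums of the coefficients of $1/R$, so

$$|U_j/U_\infty-1|\le C\omega e^{-j/m},\qquad j\ge0.$$

Let $X'$ depend only on $(\xi_i)_{i\ge k}$, and normalize both norms in (3.5) to one. Let $a$ count the sites after $0$ in the cycle containing $0$. Let $a'$ count the sites before $k$ in the cycle containing $k$. By regeneration,

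$$\begin{aligned}\operatorname{Cov}(X,X')={}&E(XX';\ 0\text{ and }k\text{ lie in one cycle})\\&+\sum_{i,j\ge0}E(X;a=i)\,E(X';a'=j)\Big(\frac{U_{k-1-i-j}}{U_\infty}-1\Big).\end{aligned}$$

The first term is at most $\Delta\mathbf 1_{\{k<m\}}$ in absolute value. The terms with $i,j<k/3$ contribute at most $C\omega e^{-k/(3m)}$. The others vanish if $k\ge3m$. For $k<3m$, Hölder's inequality bounds them by
$$C\{P(a\ge1)^\beta+P(a'\ge1)^\alpha\}\le C\omega^\beta.\qquad\square$$

We now insert a prescribed signal $\mu$ into the noise. If only complete copies were inserted, the beginning of a copy would predict its end, and $\lambda$ would be large. We therefore insert fragments too, with higher frequencies.

**LEMMA 3.7.** *Fix $\eta\in(0,1)$ and $0<\sigma'<\sigma$. Let $\mu=\mu^{(m)}\in\mathbb R^m$ satisfy one of the following conditions.*

*(a) $\|\mu\|^2/(2\log m)\to t>\gamma/\beta$ and $m\|\mu\|_\infty^2=O(\log m)$. In this case put $\Pi=m^{-(1+\eta)J(t)}$.*

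*(b) $1\le N:=\lceil m\|\mu\|_\infty^2\rceil=m^{o(1)}$. In this case put $\Pi=m^{-\eta}N^{-\kappa}$, where $\kappa=(1+\eta)\gamma H^{-1}\log\log m$.*

*For large $m$ there is a regenerative sequence with $\omega\to0$ such that the law of $\{\sigma'\xi_i\}$ belongs to $\mathcal P_1$ in case (a) and to $\mathcal P_2$ in case (b). Its cycles carry independent symmetric signs. With probability $m^{-1+o(1)}\Pi$, a cycle is "full": it has length $m$ and, given its sign, its law is within $o(1)$ of $N(\pm\mu,\mathrm{Id})$ in total variation.*

*Proof.* Divide $[1,m]$ into $N$ consecutive cells whose lengths differ by at most one; in case (a), $N$ is chosen below. Let $\mu_c$ be the restriction of $\mu$ to cell $c$. Each cell will be given a law $Q_c$. A type consists of a sign and a run of consecutive cells. Its cells are drawn independently from their laws and multiplied by the sign. The full cycles are those containing all the cells.

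*Case (a).* For a cell or run $\theta$, put $t(\theta)=\|\mu_\theta\|^2/(2\log m)$. Fix $N$ so large that $t(c)\le\eta\gamma/2$ for every cell. Let $Q_c$ be $N(\mu_c,\mathrm{Id})$ conditioned on

$$\langle y-\mu_c,\mu_c\rangle\le(\log m)^{3/4}.$$

This event has probability tending to one, and

$$Q_c\le m^{t(c)+o(1)}N(0,\mathrm{Id}) \tag{3.6}$$

as measures. Admit only runs with $t(\theta)>\gamma/\beta$. For each sign set

$$p_\theta=m^{-1-(1+\eta)J(t(\theta))}.$$

Then $\omega\le Cm^{-(1+\eta)\gamma/\beta}$.

To estimate $\Delta$, let $\|X\|_{1/\alpha}=\|X'\|_{1/\beta}=1$. Fix the type $\theta$ of the cycle containing $0$ and $1$, and the cell $c$ containing $0$. There are boundedly many choices. Let $\theta_1,\theta_2$ be the possibly empty runs before and after $c$, with the sign of $\theta$.

The starting site $s$ of the cycle has at most $m$ values, each of probability at most $p_\theta$. Condition on it, and replace the law of cell $c$ by the standard normal law. By (3.6), this costs a factor $m^{t(c)+o(1)}$. Under the modified law $X$ and $X'$ are independent. Let $F_s$ and $F_s'$ be the means of their absolute values. We claim that

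$$\sum_sF_s^{1/\alpha}\le m^{1+(1+\eta)J(t(\theta_1))+o(1)},\qquad\sum_sF_s'^{\,1/\beta}\le m^{1+(1+\eta)J(t(\theta_2))+o(1)}. \tag{3.7}$$

Suppose first that $t(\theta_1)>\gamma/\beta$. The modified law of the past is its conditional law given that a cycle of type $\theta_1$ begins at $s$ and is followed by plain cycles through site $0$. These events are disjoint for different $s$, and each has probability at least $p_{\theta_1}/2$. Jensen's inequality gives $\sum_sF_s^{1/\alpha}\le2/p_{\theta_1}$.

Suppose instead that $t(\theta_1)\le\gamma/\beta$. Compare with the event that all sites in $[s,0]$ are plain. Jensen's inequality and (3.6) give $F_s^{1/\alpha}\le m^{t(\theta_1)+o(1)}$, and here $t(\theta_1)=J(t(\theta_1))$. This proves the first bound in (3.7).

The second is proved in the same way. The disjoint events now specify a cycle beginning at $1$, plain cycles through the end of $c$, and then a cycle of type $\theta_2$.

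By Hölder's inequality, (3.7) and (3.3), the contribution of $(\theta,c)$ to (3.5) is at most

$$m^{t(c)+(1+\eta)\{\alpha J(t(\theta_1))+\beta J(t(\theta_2))-J(t(\theta))\}+o(1)}\le m^{-\gamma-\eta\gamma/2+o(1)}.$$

Lemma 3.6 now yields $\sup_kk^\gamma\lambda(k)\to0$.

Further, $E|\xi_0|^r\le E|Z|^r+C\omega$. The independent signs make entries from different cycles uncorrelated. The sum over a nonplain cycle has second moment $O(m\log m)$. Hence the long-run variance is at most $1+C\omega\log m=1+o(1)$. Since $\sigma'<\sigma$, the law of $\{\sigma'\xi_i\}$ lies in $\mathcal P_1$ for large $m$.

*Case (b).* Here $\|\mu_c\|^2\le2$. Take $Q_c=N(\mu_c,\mathrm{Id})$ and admit all runs. For each sign, give a run of $l$ cells probability $m^{-1-\eta}l^{-\kappa}$. Then $\omega\le m^{-\eta+o(1)}$, and the moment bound holds as before.

Suppose that $0$ lies in a nonplain cycle. Let $z$ record its sign and the coordinate of $\mu$ placed at $0$. Let $i,j$ count its cells before and after the cell containing $0$. For fixed $z$, the pair $(i,j)$ ranges over a rectangle $[0,i_z]\times[0,j_z]$, with probabilities proportional to $(i+j+1)^{-\kappa}$.

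Given $(z,i,j)$, the past and future are independent. Their laws depend only on $(z,i)$ and $(z,j)$, respectively. With $X,X'$ normalized as before, put $F=E(|X|\mid z,i)$ and $F'=E(|X'|\mid z,j)$, and set both to zero if $0$ is plain. It suffices to bound $EFF'$.

If $j\le\kappa$, compare the future with its law when the rest of the cycle is replaced by plain cycles. The likelihood ratio is that of a Gaussian shift of squared norm at most $2(\kappa+1)$. Hölder's inequality gives $F'\le e^{C\kappa}$, and also $EF\le\omega^\beta$. The case $i\le\kappa$ is symmetric. These two parts contribute at most $m^{-\eta\beta+o(1)}$.

On $i,j>\kappa$, Hölder's inequality gives the bound

$$\Big(E\big[F^{1/\alpha}(j/i)^{\kappa\beta};\ i>\kappa\big]\Big)^\alpha\Big(E\big[F'^{\,1/\beta}(i/j)^{\kappa\alpha};\ j>\kappa\big]\Big)^\beta. \tag{3.8}$$

Put $y_j=j/(i+1)$. For $i>\kappa$ we have $(j/i)^{\kappa\beta}\le e\,y_j^{\kappa\beta}$. Moreover,
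$$\frac{y^\beta}{1+y}\le\min\{e^{-H},(1+y)^{-\alpha}\},\qquad y\ge0.$$
Removing the restriction $j\le j_z$ increases the mean of an increasing function of $j$. Therefore

$$E(y_j^{\kappa\beta}\mid z,i)\le\frac{\sum_{j\ge0}\{y_j^\beta/(1+y_j)\}^\kappa}{\sum_{j\ge0}(1+y_j)^{-\kappa}}\le\frac{e^{-H(\kappa-2/\alpha)}(i+2)}{(i+1)/\kappa}\le C\kappa e^{-H\kappa}.$$

The same estimate applies to the second factor of (3.8). Since $EF^{1/\alpha}\le1$ and $EF'^{\,1/\beta}\le1$, we may take

$$\Delta=C\kappa e^{-H\kappa}+m^{-\eta\beta+o(1)}=o\big((\log m)^{-\gamma}\big).$$

Lemma 3.6 gives A2 for large $m$. □

*Proof of Theorem 2.1. Upper bound.* Take $\delta$ small, $\zeta=\delta/16$ and $\ell=\lceil m^{1-\delta/4}\rceil$. Divide $[1,m]$ into $N=\lceil m/\ell\rceil$ consecutive intervals $I_j$ of length at most $\ell$. Let $c_j$ be the first weight in $I_j$. Obtain $B_j$ by deleting the last $q$ sites of $I_j$, or all of them if there are fewer. Put

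$$T_j=S(B_j)\mathbf 1\{|S(B_j)|\le m^\zeta\sqrt\ell\}.$$

On $\mathcal G=\mathcal G([1,m])$, summation by parts gives

$$\Big|\sum_ia_i\varepsilon_i-\sum_jc_jT_j\Big|\le Vm^\zeta\big(\sqrt\ell+N\sqrt q\big)=o(\sqrt m). \tag{3.9}$$

By (2.2), $\sum_jc_j^2|I_j|\le m+2V^2\ell$. Hence (3.2) yields
$$\sum_jc_j^2ET_j^2\le(\sigma^2+o(1))m.$$
Since $ES(B_j)=0$, Lemma 3.2 also gives, for small $\delta$,

$$\sum_j|c_jET_j|\le CN\sqrt\ell\,P(\mathcal G^c)^{1/2}=o(\sqrt m).$$

Put $\vartheta=\sigma^{-1}\sqrt{2t\log m/m}$. Then $\vartheta c_jT_j=o(1)$ uniformly, and so

$$\sum_j\log Ee^{\vartheta c_jT_j}\le(t+o(1))\log m.$$

Let $Z_j=\vartheta c_jT_j-\log Ee^{\vartheta c_jT_j}$. By (3.9), on $\mathcal G$ the event in the theorem implies $\sum Z_j\ge(t-o(1))\log m$.

Apply Lemma 3.4 with $u=\gamma\log q-\log B$. The integer $k$ can be chosen independently of $\delta<1/2$. Since $J_{(1-\delta)\gamma}(t)\ge(1-\delta)J(t)$, the probability is at most

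$$m^{C\delta-(1-\delta)J(t)+o(1)}+Cm^{1-(1-\delta)r/2}.$$

Let $\delta\downarrow0$.

*Lower bound.* Take independent symmetric errors whose absolute value is $\sqrt m\log m$ with probability $M^r(\sqrt m\log m)^{-r}$, and zero otherwise. Their law is in $\mathcal P_1$ for large $m$. By (2.2), a positive proportion of the $|a_i|$ are at least $1/2$. A single nonzero error therefore produces the deviation with probability $m^{1-r/2+o(1)}$.

Independent $N(0,\sigma^2)$ errors give $m^{-t+o(1)}$. It remains to obtain the exponent $J(t)$ when $t>\gamma/\beta$.

Choose $t'>t$ and $\sigma'<\sigma$ with $\sigma'^2t'>\sigma^2t$. Apply Lemma 3.7(a) with $\mu_i=a_i\sqrt{2t'\log m/m}$, and take $\varepsilon_i=\sigma'\xi_i$. For $0\le d\le m^{1-\eta}$, let $E_d$ be the event that a full cycle with positive sign begins at $d+1$. These events are disjoint, and their union has probability $m^{-\eta-(1+\eta)J(t')+o(1)}$.

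Given $E_d$, the sum $\sum_{i\le d}a_i\varepsilon_i$ is symmetric and independent of $\sum_{i>d}a_i\varepsilon_i$. The latter is within $o(1)$ in total variation of a normal variable with mean

$$\sigma'\sqrt{2t'\log m/m}\sum_{i>d}a_ia_{i-d}=(1+o(1))\,\sigma'\sqrt{2t'm\log m},$$

because $\sum_{i>d}a_ia_{i-d}=m+O(V^2d)$. The deviation thus has conditional probability at least $1/4-o(1)$. Let $\eta\downarrow0$ and $t'\downarrow t$. □

*Proof of Theorems 2.2 and 2.3.* Write

$$K_1=\int K=\frac{2b}{b+1},\qquad K_2=\int K^2=\frac{4b^2}{(b+1)(2b+1)}.$$

For every amplitude $A$ considered below and $m\asymp nh$, we have $n/m=m^{1/(2b)+o(1)}$. Direct substitution gives

$$nhA^2K_2\sim2\sigma^2\tau\log m\qquad\text{if }A=A_n, \tag{3.10}$$

$$\log(mA^2)\sim\frac c{c_*}\,\frac{H\log(n/m)}{\gamma\log\log m}\qquad\text{if }A=A_n(c). \tag{3.11}$$

*Upper bounds.* Let $m=2\nu+1$ and $w_j=K(j/\nu)/\sum_iK(i/\nu)$. Uniformly over $\Sigma$ and $I_0$, the bias is at most

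$$L\sum_jw_j\Big(\frac{|j|+1}n\Big)^b=(1+o(1))A\Big(1-\frac{K_2}{K_1}\Big)=\frac{(1+o(1))A}{2b+1}. \tag{3.12}$$

The stochastic term is $R_k=\sum_jw_j\varepsilon_{k+j}$, with $k=\lfloor nx\rfloor$. Since $r>2+1/b$, Lemma 3.2 shows that $\mathcal G=\mathcal G([1,n])$ has probability tending to one when $\delta$ is small.

For Theorem 2.2, fix $t>\tau$. Then $\min\{J(t),r/2-1\}>1/(2b)+\delta$ for small $\delta$. Apply Theorem 2.1, with both signs, on a grid of indices $k$ with spacing $q$. With probability tending to one, all grid points satisfy

$$|R_k|\le\sigma\|w\|\sqrt{2t\log m}=(1+o(1))\sqrt{t/\tau}\,\frac{2b}{2b+1}A_n.$$

Here we used $\|w\|^2\sim K_2/(\nu K_1^2)$ and (3.10). Take $\zeta=\delta/4$. On $\mathcal G$, for $0\le d\le q$,

$$|R_{k+d}-R_k|=\Big|\sum_j(w_j-w_{j+1})S\big((k+j,k+j+d]\big)\Big|\le Cm^{\zeta-1}\sqrt q=o(A_n).$$

Combining these estimates with (3.12) and taking $t$ close to $\tau$ proves the upper bound.

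For Theorem 2.3, let $c>c_*$. Choose $p_0<2\gamma/H$ with $p_0Hc>2\gamma c_*$, and take $\zeta<\delta/8$ as in Lemma 3.5. Put $\ell_0=\lceil m^{1-\delta/4}\rceil$ and $y=A\sqrt m/\log^2m$.

Consider the intervals $(j\ell,(j+1)\ell]\subset[1,n]$ with $\ell=2^i\ell_0\le m$. The probability that $\mathcal G$ holds and one of them has $|S(I)|\ge y\sqrt m$ is at most

$$\sum_\ell\frac n\ell\Big(\frac{x_0}y\sqrt{\frac\ell m}\Big)^p\le C\,\frac nm\Big(\frac{x_0}y\Big)^p.$$

This tends to zero by (3.11). Every subinterval of $[1,n]$ of length at most $m$ is a disjoint union of $O(\log m)$ such intervals and at most two intervals shorter than $\ell_0$. On $\mathcal G$, the short intervals contribute $o(\sqrt m)$. Summation by parts now gives, with probability tending to one,

$$\max_k|R_k|\le\frac Cm\,y\sqrt m\log m=o(A).$$

Together with (3.12), this proves the upper bound.

*Lower bounds.* Take $A=(1-\eta_0)A_n$, or $A=A_n(c)$ with $c<c_*$. Now put $m=4\nu+1$, and define

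$$f(x)=\max(A-L|x|^b,0),\qquad\mu=\big(f(j/n)/\sigma'\big)_{|j|\le2\nu}.$$

Choose $n'\asymp n/m$ sites $k_l$ with $k_l/n\in I_0$, at mutual distances at least $(2^{1/b}+3)m$. For independent symmetric signs $s_l$, independent of the errors, the function

$$g(x)=\sum_ls_lf(x-k_l/n)$$

belongs to $\Sigma$. An estimator with error less than $A$ recovers every $s_l$. It suffices to show that the best probability of doing so tends to zero.

In Theorem 2.2, (3.10) gives

$$\frac{\|\mu\|^2}{2\log m}\to t=\tau(1-\eta_0)^{2+1/b}\frac{\sigma^2}{\sigma'^2}.$$

Choose $\sigma'<\sigma$ so close to $\sigma$ that $t<\tau$.

If $\tau\le\gamma/\beta$, then $\tau=1/(2b)$ and Korostelev's argument applies. With independent $N(0,\sigma'^2)$ errors, the $n'$ testing problems are independent. Each has Bayes error $P(Z>\|\mu\|)=m^{-t+o(1)}$, and $n'm^{-t+o(1)}\to\infty$.

If $\tau>\gamma/\beta$, we may decrease $\eta_0$ before choosing $\sigma'$, so that $t>\gamma/\beta$. We then use the errors of Lemma 3.7(a). For Theorem 2.3 we use those of Lemma 3.7(b), where $N\asymp mA^2$. In both cases, for small $\eta$,

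$$n'm^{-\eta+o(1)}\Pi\to\infty. \tag{3.13}$$

This follows from $J(t)<1/(2b)$ in the first case and from (3.11) in the second.

Call $l$ *masked* if a full cycle begins within $m^{1-\eta}$ sites of $k_l-2\nu$. Such a cycle covers the support of the $l$-th bump, and at most one cycle can mask a given $l$.

There are at least $n'm^{1-\eta}$ eligible starting sites. Since $U_\infty\to1$, Markov's inequality shows that cycles begin at half or more of them with probability tending to one. Whether a cycle begins at an eligible site is determined by the preceding cycles. The successive eligible cycles are therefore independent trials, each full with probability $m^{-1+o(1)}\Pi$. By (3.13), the number $N^*$ of masked indices tends to infinity in probability.

Reveal to the estimator the positions and types of all cycles, but not their signs. No cycle meets two bumps. Given the revealed information, the problems of recovering the $s_l$ are therefore independent.

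If $l$ is masked, then with probability $1/2$ its cycle has sign $-s_l$. In that event, the observations on the cycle, divided by $\sigma'$, have a law within $o(1)$ of

$$N\big(s_l(\tilde\mu-\mu),\mathrm{Id}\big),$$

where $\tilde\mu$ is $\mu$ shifted by at most $m^{1-\eta}$ sites. The Hölder condition gives

$$\|\tilde\mu-\mu\|^2\le CmA^2m^{-2b\eta}\to0.$$

Thus the laws under $s_l=1$ and $s_l=-1$ have a common part of mass $1/2-o(1)$. The best probability of recovering $s_l$ is at most $3/4+o(1)$. For large $n$, the probability of recovering all the signs is consequently at most $E(4/5)^{N^*}$, which tends to zero. □
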